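# Lipschitz upper semicontinuity in linear optimization via separation at an extreme point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camacho, Cánovas and Parra proved that, at a solvable linear program with finitely many constraints and under canonical perturbations, the Lipschitz upper semicontinuity modulus of the argmin mapping is the largest of finitely many calmness moduli. We give a short proof of this theorem in its full generality: the norm on the variables is arbitrary, and the optimal set may be unbounded or contain lines. Each perturbed solution is joined by a segment to an extreme point selected by a separating hyperplane. Only textbook facts on linear programming and convex sets are used. Local directional convexity, formulae for calmness moduli and the corresponding theorem for feasible sets are not needed, and the last of these becomes a corollary.

**Keywords:** Lipschitz upper semicontinuity; calmness; argmin mapping; linear programming; extreme points

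**Mathematics Subject Classifications:** 90C31; 49J53; 90C05

## 1. Introduction and motivation

This paper gives an elementary proof of the main theorem of Camacho, Cánovas and Parra [1]. That theorem concerns the linear program

$$
\pi:\quad \text{minimize } c'x\quad \text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}, \tag{1}
$$

in the variable $x\in\mathbb R^n$, where the prime denotes transposition. The vectors $a_t$ are fixed. The problem is identified with the parameter $\pi=(c,b)\in\mathbb R^n\times\mathbb R^m$, which varies near a nominal value $\bar\pi=(\bar c,\bar b)$ (*canonical perturbations*). The *feasible set* and *optimal set mappings* are

$$
\mathcal F(b):=\{x\in\mathbb R^n: a_t'x\le b_t,\ t\in T\},\qquad 
\mathcal F^{op}(\pi):=\arg\min\{c'x: x\in\mathcal F(b)\}.
$$

We fix any norm $\|\cdot\|$ on $\mathbb R^n$, write $\|\cdot\|_*$ for its dual, and measure parameters by $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$.

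Theorem 4.2 of [1] states that, whenever $\mathcal F^{op}(\bar\pi)\neq\emptyset$,

$$
\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\max_{x\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,x). \tag{2}
$$

The Lipschitz upper semicontinuity modulus on the left controls all solutions of nearby problems. Each calmness modulus on the right controls only the solutions close to $x$. The finite set $\mathcal E^{op}(\bar\pi)$ consists of the extreme points of the optimal set when that set contains no lines. Section 2 gives the general definitions.

The finiteness of such moduli goes back to Hoffman [2] and Robinson [3]. Exact formulae for the calmness moduli of $\mathcal F$ and $\mathcal F^{op}$ were obtained in [4] and [5], respectively, and the analogue of (2) for $\mathcal F$ is due to [6]. Among later works, [7] quotes (2) and computes the global Hoffman constant of the argmin mapping, while [8] treats feasible sets when the $a_t$ also vary. Camacho [9, Theorem 1] gives a short compactness proof that the Lipschitz upper semicontinuity modulus of an outer semicontinuous, locally compact mapping is the supremum of its calmness moduli over the nominal image. For $\mathcal F^{op}$, this requires a bounded optimal set and does not give the reduction to extreme points. We know of no earlier proof of the whole of (2) other than that of [1].

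**Remark 1.1.** The proof in [1] has four stages.

1. Perturbations of $c$ are removed by means of [10, Lemma 4].
2. A limit result for extreme points [10, Lemma 2] yields the stability of the minimal Karush–Kuhn–Tucker (KKT) index sets. From this follows a local directional convexity of the graph.
3. A perturbed solution is moved towards its *nearest* nominal solution, which gives a supremum of calmness moduli over the whole optimal set.
4. This supremum is reduced to $\mathcal E^{op}(\bar\pi)$ by passing to auxiliary inequality systems [5, Proposition 4.1 and Corollary 4.1] and applying [6, Theorems 4 and 6]. The reduction for inequality systems rests in turn on the explicit formula of [4]; see also [8, Lemma 2].

We move the perturbed solution towards a suitable *extreme point* instead. Lemma 3.2 shows by one inequality that this loses nothing, so stage 4 disappears together with the results behind it. Stages 1 and 2 are replaced by a single closedness argument, Lemma 3.1, which handles $c$ and $b$ together.

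Several ingredients have antecedents. Moving along a segment to reach a calmness modulus is the method of [6, Lemma 2] and [1, Lemma 4.1]. The conclusion of Lemma 3.1 can also be obtained from [1, Theorem 3.1 and Proposition 4.1]. Our direct proof of it borrows Robinson's device [3] of discarding the polyhedral pieces that miss the nominal parameter; for fixed $c$, the same pieces appear in [7, Section 4]. Lemma 3.2 is a metric form of the familiar fact that every normal vector of a polyhedron without lines is normal at a vertex. For multifunctions with convex graph, a related reduction of global error bounds to so-called recession cores is due to Zheng and Ng [11]. Our contribution is to combine these ideas into a direct proof of (2).

The following example shows that the segment has to be chosen with some care.

**Example 1.1.** In the Euclidean plane, consider

$$
\text{minimize } c'x\quad\text{subject to } -x_2\le b_1,\quad -x_1-x_2\le b_2,
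$$

with $\bar c=(0,1)'$ and $\bar b=0_2$. The nominal optimal set is the ray $[0,+\infty[\,\times\{0\}$. For $c_\delta:=(\delta,1)'$ with $0<\delta<1$, we have $\mathcal F^{op}(c_\delta,\bar b)=\{0_2\}$. Thus $(\bar\pi,(1,0)')$ and $((c_\delta,\bar b),0_2)$ lie in the graph of $\mathcal F^{op}$, but their midpoint does not, however small $\delta$ is. For this reason we shall interpolate only $b$ and $x$, keeping the cost equal to $\bar c$.

Section 2 lists the definitions and standard facts that we use. Section 3 proves the two lemmas, Section 4 deduces (2), and Section 5 contains final comments.

## 2. Preliminaries

We write $\operatorname{cone}$, $\operatorname{span}$ and $\operatorname{extr}$ for the convex conical hull, the linear hull and the set of extreme points, with $\operatorname{cone}\emptyset=\{0_n\}$. Further, $d(x,C):=\inf_{z\in C}\|x-z\|$, and $T_b(x):=\{t\in T:a_t'x=b_t\}$ is the set of indices active at $x\in\mathcal F(b)$. All polyhedra are convex.

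### 2.1. Lipschitz upper semicontinuity and calmness

Let $\mathcal M:Y\rightrightarrows\mathbb R^n$ be a multifunction on a normed space, and let $\bar y\in\operatorname{dom}\mathcal M$, that is, $\mathcal M(\bar y)\ne\emptyset$. Consider the inequality

$$
d(x,\mathcal M(\bar y))\le\kappa\|y-\bar y\|. \tag{3}
$$

The modulus $\operatorname{Lipusc}\mathcal M(\bar y)$ is the infimum of those $\kappa\ge0$ for which (3) holds for all $y$ in some neighbourhood of $\bar y$ and all $x\in\mathcal M(y)$. For $\bar x\in\mathcal M(\bar y)$, the modulus $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of those $\kappa\ge 0$ for which (3) holds for all $(y,x)$ in some neighbourhood of $(\bar y,\bar x)$ with $x\in\mathcal M(y)$. In both cases $\inf\emptyset=+\infty$.

Put $\mathcal F^{op}_{\bar c}(b):=\mathcal F^{op}(\bar c,b)$. Requiring (3) for fewer pairs cannot increase the infimum, so

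$$
\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,x)\le\operatorname{clm}\mathcal F^{op}(\bar\pi,x)\le\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\quad\text{for all }x\in\mathcal F^{op}(\bar\pi). \tag{4}
$$

### 2.2. Standard facts and extreme points

The proof relies only on the following facts; see, e.g., [12, 13].

* **(F1)** (KKT conditions.) A point $x\in\mathcal F(b)$ belongs to $\mathcal F^{op}(c,b)$ if and only if $-c\in\operatorname{cone}\{a_t,\ t\in T_b(x)\}$.
* **(F2)** A linear image of a polyhedron is a polyhedron, and hence is closed.
* **(F3)** A nonempty polyhedron without lines has a nonempty finite set of extreme points. Any linear function bounded above on it attains its maximum at one of them.
* **(F4)** (Separation.) If $C\subset\mathbb R^n$ is nonempty and convex and $x\in\mathbb R^n$, there is $u$ with $\|u\|_*\le1$ and $u'(x-z)\ge d(x,C)$ for all $z\in C$.

For (F4), take $u=0_n$ if $d(x,C)=0$. Otherwise, separate $C$ from the open ball with centre $x$ and radius $d(x,C)$.

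Given $\bar\pi\in\operatorname{dom}\mathcal F^{op}$, we write throughout

$$
S:=\mathcal F^{op}(\bar\pi),\qquad L:=\operatorname{span}\{a_t,\ t\in T\},\qquad \mathcal E^{op}(\bar\pi):=\operatorname{extr}(S\cap L).
$$

**Remark 2.1.** By (F1), $\bar c\in L$. Translations by vectors of $L^\perp$ therefore preserve feasibility and cost, so $S=(S\cap L)+L^\perp$. The nonempty polyhedron $S\cap L$ contains no line, since the direction of such a line would belong to both $L$ and $L^\perp$. A linear function bounded above on $S$ vanishes on $L^\perp$. Hence, by (F3), *the set $\mathcal E^{op}(\bar\pi)$ is nonempty and finite, and every linear function bounded above on $S$ attains its maximum over $S$ at a point of $\mathcal E^{op}(\bar\pi)$.*

## 3. Segments issuing from nominal solutions

The first lemma says that the segment from any nominal solution to any solution of a nearby problem consists of optimal solutions for the cost $\bar c$.

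**Lemma 3.1.** *Let $\bar\pi=(\bar c,\bar b)\in\operatorname{dom}\mathcal F^{op}$. There is a neighbourhood $V$ of $\bar\pi$ such that, whenever $(c,b)\in V$, $x\in\mathcal F^{op}(c,b)$ and $z\in S$,*

$$
z+\mu(x-z)\in\mathcal F^{op}_{\bar c}\big(\bar b+\mu(b-\bar b)\big)\quad\text{for all }\mu\in[0,1].
$$

**Proof.** For $D\subset T$, let $K_D$ be the set of pairs $(c,b)$ for which there exist $y\in\mathbb R^n$ and $\lambda_t\ge0$, $t\in D$, with

$$
-c=\sum_{t\in D}\lambda_ta_t,\qquad a_t'y=b_t\ \ (t\in D),\qquad a_t'y\le b_t\ \ (t\in T\setminus D). \tag{5}
$$

These conditions are linear in $(c,b,y,\lambda)$, so $K_D$ is closed by (F2). Let $V$ be the complement of the union of those sets $K_D$ that do not contain $\bar\pi$. The union is finite, so $V$ is an open neighbourhood of $\bar\pi$.

Take $(c,b)$, $x$ and $z$ as in the statement, and put $D:=T_b(x)$. Then $(c,b)\in K_D$ by (F1), and so $\bar\pi\in K_D$ by the choice of $V$. Let $y$ and $\lambda\ge0$ satisfy (5) for $(\bar c,\bar b)$. Since $y$ is feasible and $z$ is optimal for $\bar\pi$,

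$$
0\ge\bar c'(z-y)=\sum_{t\in D}\lambda_t(\bar b_t-a_t'z).
$$

Every summand is nonnegative, hence zero. Thus each $t\in D$ with $\lambda_t>0$ belongs to both $T_{\bar b}(z)$ and $T_b(x)$. By linearity, $z+\mu(x-z)$ is feasible for $\bar b+\mu(b-\bar b)$, and all these indices are active there. As $-\bar c=\sum_{t\in D}\lambda_ta_t$, (F1) gives the conclusion. ∎

Since $z$ is arbitrary in Lemma 3.1, we are free to choose the end of the segment. The second lemma makes this choice.

**Lemma 3.2.** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. For every $x\in\mathbb R^n$ there is $e\in\mathcal E^{op}(\bar\pi)$ such that*

$$
d\big(e+\mu(x-e),S\big)\ge\mu\,d(x,S)\quad\text{for all }\mu\ge0.
$$

**Proof.** Take $u$ from (F4) with $C=S$. The function $z\mapsto u'z$ is bounded above on $S$ by $u'x$. By Remark 2.1, it attains its maximum over $S$ at some $e\in\mathcal E^{op}(\bar\pi)$. For every $z\in S$ and $\mu\ge0$,

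$$
\|e+\mu(x-e)-z\|\ \ge\ u'(e-z)+\mu\,u'(x-e)\ \ge\ \mu\,d(x,S),
$$

because $u'(e-z)\ge0$ and $u'(x-e)\ge d(x,S)$. ∎

## 4. The modulus of the optimal set mapping

We now prove (2). The argument shows at the same time that the calmness moduli may be computed with the cost held fixed.

**Theorem 4.1** (cf. [1, Theorem 4.2]). *Let $\bar\pi=(\bar c,\bar b)\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\max_{e\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,e)=\max_{e\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,e).
$$

**Proof.** Let $\bar\kappa$ denote the last maximum. By (4), it suffices to show that $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)\le\kappa$ for every real $\kappa>\bar\kappa$.

Take $V$ from Lemma 3.1, and let $\pi=(c,b)\in V$ and $x\in\mathcal F^{op}(\pi)$. Choose $e$ for this $x$ by Lemma 3.2, and put

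$$
x_\mu:=e+\mu(x-e),\qquad b_\mu:=\bar b+\mu(b-\bar b),\qquad 0<\mu\le1.
$$

By Lemma 3.1, $x_\mu\in\mathcal F^{op}_{\bar c}(b_\mu)$. Moreover, $(b_\mu,x_\mu)\to(\bar b,e)$ as $\mu\downarrow0$, and $\kappa>\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,e)$. Hence, for small $\mu>0$,

$$
\mu\,d(x,S)\le d(x_\mu,S)\le\kappa\|b_\mu-\bar b\|_\infty=\mu\,\kappa\|b-\bar b\|_\infty .
$$

Dividing by $\mu$, we obtain

$$
d(x,S)\le\kappa\|b-\bar b\|_\infty\le\kappa\|\pi-\bar\pi\| \tag{6}
$$

for all $\pi\in V$ and all $x\in\mathcal F^{op}(\pi)$, as required. ∎

Three results that serve as steps in the original proof now follow from the theorem. They are [1, Corollary 4.1 and Proposition 4.2] and, for finite systems, the feasible set formula of [6].

**Corollary 4.1.** *(i) If $\bar\pi=(\bar c,\bar b)\in\operatorname{dom}\mathcal F^{op}$, then*

$$
\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\sup_{x\in S}\operatorname{clm}\mathcal F^{op}(\bar\pi,x).
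$$

*(ii) If $\bar b\in\operatorname{dom}\mathcal F$, then*

$$
\operatorname{Lipusc}\mathcal F(\bar b)=\max_{e\in\operatorname{extr}(\mathcal F(\bar b)\cap L)}\operatorname{clm}\mathcal F(\bar b,e).
$$

**Proof.** By the definitions, the second and third quantities in (i) lie between $\bar\kappa$ and $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$, which coincide by Theorem 4.1. For (ii), apply the resulting equality $\operatorname{Lipusc}\mathcal F^{op}_{\bar c}(\bar b)=\bar\kappa$ with $\bar c=0_n$, in which case $\mathcal F^{op}_{\bar c}=\mathcal F$. ∎

**Remark 4.1.** The common value $\bar\kappa$ is finite by Robinson's theorem [3], which says that a multifunction whose graph is a finite union of polyhedra is Lipschitz upper semicontinuous at each point of its domain. The proofs above do not use this fact. Since $V$ does not depend on $\kappa$, we may let $\kappa\downarrow\bar\kappa$ in (6). Thus the infimum defining $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ is attained, on a neighbourhood that does not depend on the chosen norm.

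**Example 4.1** (Example 1.1 revisited). Here $S$ is unbounded, $\mathcal E^{op}(\bar\pi)=\{0_2\}$, and

$$
\mathcal F^{op}_{\bar c}(b)=\{x\in\mathbb R^2: x_1\ge b_1-b_2,\ x_2=-b_1\}.
$$

Every $x$ in this set satisfies

$$
d(x,S)^2\le\max\{b_2-b_1,0\}^2+b_1^2\le5\|b\|_\infty^2 .
$$

Equality holds throughout for $b=(-\delta,\delta)'$ and $x=(-2\delta,\delta)'$, and these tend to $\bar b$ and $0_2$ as $\delta\downarrow0$. Therefore $\operatorname{clm}\mathcal F^{op}_{\bar c}(\bar b,0_2)=\sqrt5$, and Theorem 4.1 gives $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\sqrt5$.

## 5. Conclusions and perspectives

Formula (2) follows from two observations. A solution of a nearby problem can be joined to any nominal solution through optimal solutions for the nominal cost. Separation then supplies an extreme point towards which the ratio between the distance to $S$ and the size of the perturbation never falls below its initial value.

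The explicit formulae of [4, 5], which we have not reproved, remain the way to evaluate each calmness modulus in (2) from the data. They play no part in the proof of the equality.

The finiteness of $T$ is used twice: to construct $V$ from finitely many closed sets, and to maximize a linear function over $S$ at a point of the finite set $\mathcal E^{op}(\bar\pi)$. An extension of this argument to semi-infinite programs would need hypotheses replacing both steps.
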